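# Exploration by the offline knowledge gradient policy: two counterexamples and a short proof of a corrected theorem

Claude

*Autonomous unpublished manuscript*

**Abstract**

The offline knowledge gradient policy uses correlated Bayesian beliefs to guide exploration in approximate dynamic programming. The main theorem of a 2015 manuscript by Ryzhov, Mes, Powell and van den Berg asserts that this policy visits every state of a finite communicating problem infinitely often, given a retirement option and a positive definite prior covariance with no zero entries. We show that this statement is false, even with two states. We then give a short proof of the same conclusion under two further conditions: the prior correlations survive conditioning, and the value estimates stay bounded. Neither condition can be dropped. The first holds for almost every prior covariance. The second holds if the prior precision matrix is strictly diagonally dominant, or if the observations are truncated.

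## 1 Introduction

Approximate dynamic programming (ADP) estimates a value function along a simulated trajectory (Powell, 2011). The estimates determine the trajectory, so an algorithm may trap itself in a small part of the state space. A basic question about any exploration policy is whether it avoids such traps.

In ranking and selection, the knowledge gradient (KG) policy measures the alternative with the largest one-step value of information. Its consistency was established by Frazier et al. (2008, 2009), and Frazier & Powell (2011) give a general sufficient condition for results of this type. ADP is harder because the available measurements depend on a physical state, and the observations are computed from the current estimates. Chen & Ryzhov (2020) study the related question of statistical consistency under approximate Bayesian updating.

Ryzhov et al. (2015) adapt KG to ADP. Their Theorem 3.1 states that the offline version of the policy almost surely visits every state infinitely often. **We do not prove that theorem at its stated strength, because it is false.** Our claims and statement numbers refer to the manuscript of July 22, 2015. We have not checked the hypotheses of the journal version (Ryzhov et al., 2019) and make no claim about it.

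Our contributions are the following: 1) We prove the conclusion when the prior satisfies a nondegeneracy condition and the estimates are bounded. 2) We verify these conditions for broad classes of priors. In particular, the original statement holds for all positively equicorrelated priors and, if observations are truncated, for almost every prior. 3) We give two counterexamples to the original statement, each of which satisfies one of our two conditions.

The outline of the positive argument is that of Ryzhov et al. (2015) and the earlier KG literature: actions used infinitely often lose their information value, so a neglected action eventually wins. The simplification is in the supporting steps. One matrix identity replaces the auxiliary ranking and selection problem. Two elementary inequalities replace the breakpoint formula for the KG factor and the proof of its continuity. We never need the value estimates to converge.

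Section 2 defines the algorithm, and Section 3 proves the corrected theorem. Section 4 gives sufficient conditions for its hypotheses. Section 5 contains the counterexamples.

## 2 Main concepts: model and policy

The model and policy in this section are those of Ryzhov et al. (2015), in shorter notation.

### 2.1 Learning with correlated beliefs

Let $\mathcal S$ be the state space and $\gamma\in(0,1)$ the discount factor. Each state has a nonempty set of ordinary actions and a retirement action $\Delta$. A *pair* $i=(S,x)$ consists of a state and an ordinary action. It earns the reward $C(i)$ and leads to $S'$ with probability $P(S'\mid i)$.

The beliefs at time $n$ consist of a vector $\bar V^n$ and a covariance matrix $\Sigma^n$, both indexed by pairs. Retirement has reward, estimated value and covariances equal to zero. After choosing $i=i^n=(S^n,x^n)$ and moving to $S^{n+1}$, the algorithm computes

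$$\hat v^{n+1}=\max_y\,\{C(S^{n+1},y)+\gamma\bar V^n(S^{n+1},y)\},\tag{1}$$

$$\bar V^{n+1}=\bar V^n+\frac{\hat v^{n+1}-\bar V^n(i)}{\sigma^2+\Sigma^n(i,i)}\,\Sigma^ne_i,\qquad
\Sigma^{n+1}=\Sigma^n-\frac{\Sigma^ne_ie_i^T\Sigma^n}{\sigma^2+\Sigma^n(i,i)}.\tag{2}$$

Here $\sigma>0$ is fixed, $e_i$ is a unit vector, and maxima over $y$ include $\Delta$.

We take $\Sigma^0$ positive definite and write $\Lambda=(\Sigma^0)^{-1}$ for the prior precision. Let $N^n$ be the diagonal matrix counting the uses of each pair before time $n$, and put $D^n=\sigma^{-2}N^n$. The Sherman–Morrison formula applied to (2) gives

$$\Sigma^n(\Lambda+D^n)=I.\tag{3}$$

### 2.2 The offline knowledge gradient policy

For a pair $i$ and a state $S'$, give each action $y$ at $S'$ the intercept and slope

$$a_y=C(S',y)+\gamma\bar V^n(S',y),\qquad b_y=\frac{\gamma\,\Sigma^n((S',y),i)}{\sqrt{\sigma^2+\Sigma^n(i,i)}}.$$

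With $Z$ standard normal, the *KG factor* and the *score* of $i$ are

$$\nu^n(i,S')=\mathbb E\max_y(a_y+b_yZ)-\max_ya_y,\qquad
\kappa^n(i)=\sum_{S'}P(S'\mid i)\,\nu^n(i,S').$$

Offline KG chooses a pair of largest score at the current state. Ties may be broken by any rule that does not look into the future.

## 3 Asymptotic analysis of offline KG

We first restate the three assumptions of Ryzhov et al. (2015).

**Assumption 3.1.** *The matrix $\Sigma^0$ is positive definite and has no zero entries.*

**Assumption 3.2.** *There are finitely many states and actions. From any state, any other state can be reached almost surely under some policy.*

In particular, no nonempty proper subset of $\mathcal S$ is closed under all possible transitions.

**Assumption 3.3.** *Retirement is available in every state and has known value zero, so $a_\Delta=b_\Delta=0$. It is never chosen during training.*

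Let $E^{KG}$ be the set of states visited infinitely often. The original theorem claims that these assumptions imply $E^{KG}=\mathcal S$ almost surely. Assumption 3.1 is meant to keep neglected pairs correlated forever, and for that purpose we strengthen it.

**Assumption 3.4.** *The matrix $\Sigma^0$ is positive definite. For every nonempty set $F$ of pairs and every diagonal matrix $N$ of nonnegative integers indexed by $F$, the matrix $(\Lambda_{FF}+\sigma^{-2}N)^{-1}$ has no zero entries.*

This matrix is the posterior covariance after the values outside $F$ are learned exactly and those in $F$ are observed finitely often. Taking $F$ to be all pairs and $N=0$ recovers Assumption 3.1. Section 4 shows that the two assumptions differ only on a null set of priors.

Our first result identifies the limiting covariance.

**Proposition 3.1.** *For any sequence of chosen pairs, let $F$ be the set of pairs used finitely often, and let $D^\infty_{FF}$ be the eventual value of $D^n_{FF}$. Then $\Sigma^n$ converges to a matrix that equals $(\Lambda_{FF}+D^\infty_{FF})^{-1}$ on $F\times F$ and is zero elsewhere.*

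**Proof:** The positive definite matrices $\Sigma^n$ decrease in the semidefinite order, so they have a limit $\Sigma^\infty$. By (3), $\Sigma^nD^n=I-\Sigma^n\Lambda$ is bounded. If $i\notin F$, then $D^n(i,i)\to\infty$, so column $i$ and row $i$ of $\Sigma^\infty$ vanish. Taking limits in the $F\times F$ block of (3) now gives $\Sigma^\infty_{FF}(\Lambda_{FF}+D^\infty_{FF})=I$. $\square$

Next we bound the KG factor by the spreads of its intercepts and slopes.

**Proposition 3.2.** *Let $\alpha=\max_y a_y-\min_y a_y$ and $\beta=\max_y b_y-\min_y b_y$. Then*

$$\mathbb E\left(\tfrac12\beta Z-\alpha\right)^+\le\nu^n(i,S')\le\frac{\beta}{\sqrt{2\pi}},$$

*with equality on the right if $\alpha=0$.*

**Proof:** We have $\max_y(a_y+b_yZ)-\max_ya_y\le\max_yb_yZ$, with equality if $\alpha=0$. The right side has mean $\beta\,\mathbb EZ^+=\beta/\sqrt{2\pi}$.

For the lower bound, let $y^*$ maximize $a_y$. Keep only $y^*$ and one other action $y$ in the maximum, and subtract the mean-zero term $b_{y^*}Z$. By the symmetry of $Z$,

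$$\nu^n(i,S')\ge\mathbb E\big(|b_y-b_{y^*}|Z-(a_{y^*}-a_y)\big)^+.\tag{4}$$

Some $y$ satisfies $|b_y-b_{y^*}|\ge\beta/2$, which gives the claim. $\square$

We can now prove the main result.

**Theorem 3.1.** *Suppose that Assumptions 3.2, 3.3 and 3.4 hold. On almost every sample path of offline KG along which $(\bar V^n)$ is bounded:*

1. *$E^{KG}=\mathcal S$.*
2. *Whenever $P(S'\mid i)>0$, either $i$ is used infinitely often or every pair at $S'$ is.*

*The same is true if (1) is replaced by any other observation determined by the history up to $S^{n+1}$.*

**Proof:** By Lévy's conditional Borel–Cantelli lemma, almost surely every possible successor of a pair used infinitely often lies in $E^{KG}$. Fix such a path with $(\bar V^n)$ bounded, and let $F$ be the set of pairs used finitely often.

For $i\notin F$, Proposition 3.1 sends all slopes to zero, so $\kappa^n(i)\to0$ by Proposition 3.2. Eventually only such pairs are chosen. Hence $\kappa^n(i^n)\to0$.

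Take $S\in E^{KG}$, a pair $i=(S,x)$, and a state $S'$ with $P(S'\mid i)>0$. At every visit to $S$,

$$0\le P(S'\mid i)\,\nu^n(i,S')\le\kappa^n(i)\le\kappa^n(i^n),$$

so $\liminf_n\nu^n(i,S')=0$.

Suppose that $i$ and some pair $(S',y)$ both lie in $F$. By Proposition 3.1 and Assumption 3.4, $b_y$ has a nonzero limit, while $b_\Delta=0$. Thus $\beta\ge2\delta$ eventually, for some $\delta>0$. Boundedness gives $\alpha\le A$ for some finite $A$. By Proposition 3.2, $\nu^n(i,S')\ge\mathbb E(\delta Z-A)^+>0$ for all large $n$, a contradiction.

Therefore either $i$ is used infinitely often or every pair at $S'$ is. In both cases $S'\in E^{KG}$. The nonempty set $E^{KG}$ is thus closed under all transitions, so it equals $\mathcal S$. Both statements follow. $\square$

## 4 Sufficient conditions for exploration

We now reduce the two added hypotheses to conditions on the inputs of the algorithm. The first result uses standard arguments about faithfulness in Gaussian graphical models; see Spirtes et al. (2000) for genericity and Slawski & Hein (2015) for the sign condition.

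**Proposition 4.1.** *Assumption 3.4 holds if all off-diagonal entries of $\Lambda$ are negative. For each fixed $\sigma$, it also holds for Lebesgue-almost every positive definite $\Sigma^0$.*

**Proof:** In the first case, $A=\Lambda_{FF}+\sigma^{-2}N$ is positive definite with negative off-diagonal entries. Choose $c$ larger than every eigenvalue of $A$. Then $T=I-A/c$ has positive entries and eigenvalues in $(0,1)$. Hence $A^{-1}=c^{-1}\sum_{k\ge0}T^k$ has positive entries.

In general, the assumption requires countably many rational functions of $\Sigma^0$ to be nonzero. None vanishes identically, since the first case covers $\Lambda=(M+1)I-\mathbf 1\mathbf 1^T$, where $M$ is the number of pairs. Each therefore vanishes only on a null set. $\square$

The second result gives boundedness. Its part 2 follows the idea of Gordon (1995) that value iteration is stable when the fitting step does not expand the maximum norm, which we denote by $\|\cdot\|$.

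**Proposition 4.2.** *Under any policy, $(\bar V^n)$ is bounded in each of the following cases:*

1. *The observations used in (2) are bounded.*
2. *The observations are given by (1), and $\Lambda$ is strictly diagonally dominant, that is, $\Lambda(i,i)>\sum_{j\ne i}|\Lambda(i,j)|$ for all $i$.*

**Proof:** By (2) and (3),

$$(\Lambda+D^{n+1})\bar V^{n+1}=(\Lambda+D^n)\bar V^n+\sigma^{-2}\hat v^{n+1}e_{i^n}.$$

Let $\bar v^n(i)$ be the average of the observations of $i$ up to time $n$, or zero if there are none. Put $u^n=\bar V^n-\bar V^0$. Summing over time gives

$$(\Lambda+D^n)u^n=D^n(\bar v^n-\bar V^0).\tag{5}$$

Part 1 follows because $\Sigma^nD^n=I-\Sigma^n\Lambda$ is bounded.

For part 2, choose $i$ with $|u^n(i)|=\|u^n\|$, and let $\delta=\Lambda(i,i)-\sum_{j\ne i}|\Lambda(i,j)|>0$. Row $i$ of (5) gives

$$(\delta+D^n(i,i))\|u^n\|\le D^n(i,i)\|\bar v^n-\bar V^0\|.$$

Together with (1), this implies

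$$\|u^n\|\le\|\bar v^n-\bar V^0\|\le\|C\|+2\|\bar V^0\|+\gamma\max_{k<n}\|u^k\|.$$

By induction, $\|u^n\|\le(\|C\|+2\|\bar V^0\|)/(1-\gamma)$. $\square$

Combining these propositions with Theorem 3.1 gives guarantees with no condition on the sample path.

**Corollary 4.1.** *Fix $\sigma>0$ and suppose that Assumptions 3.2 and 3.3 hold. For all rewards, discount factors and prior means, $E^{KG}=\mathcal S$ almost surely in each of these cases:*

1. *The algorithm is unchanged, and $\Lambda$ is strictly diagonally dominant with negative off-diagonal entries.*
2. *The algorithm is unchanged, $\Lambda$ is strictly diagonally dominant, and $\Sigma^0$ lies outside the null set of Proposition 4.1.*
3. *Each observation is replaced by $\min\{\hat v^{n+1},\|C\|/(1-\gamma)\}$, and $\Sigma^0$ is any positive definite matrix outside that null set.*

Case 1 includes every equicorrelated prior $\Sigma^0=pI+q\mathbf 1\mathbf 1^T$ with $p,q>0$. Indeed, its inverse $p^{-1}\big(I-\frac{q}{p+Mq}\mathbf 1\mathbf 1^T\big)$ has negative off-diagonal entries and positive row sums. In case 3, retirement makes the observations nonnegative, so they lie in $[0,\|C\|/(1-\gamma)]$. This interval contains every true value.

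## 5 Counterexamples

Both examples satisfy Assumptions 3.1–3.3. Their transitions are deterministic and the highest score is always unique, so tie-breaking plays no role.

### 5.1 Vanishing correlations

**Proposition 5.1.** *There is a two-state problem satisfying Assumptions 3.1–3.3 in which $\bar V^n=0$ for all $n$ and offline KG never leaves its initial state.*

**Proof:** Each of the states 1 and 2 has the actions *stay* and *switch*, with the obvious transitions. Rewards are zero at state 1 and arbitrary at state 2. Let $S^0=1$ and $\bar V^0=0$. List the pair $i=(1,\text{stay})$ first, fix $\rho\in(0,1)$, and set

$$w=(1,\rho,\rho,\rho)^T,\qquad R=(1-\rho^2)\operatorname{diag}(0,1,1,1),\qquad\Sigma^0=ww^T+R.$$

This matrix is positive definite with positive entries.

Suppose that $S^n=1$, $\bar V^n=0$ and $\Sigma^n=s\,ww^T+R$ for some $s\in(0,1]$, as holds at $n=0$. All intercepts at state 1 vanish, so Proposition 3.2 gives

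$$\kappa^n(i)=\frac{\gamma s}{\sqrt{2\pi(\sigma^2+s)}}.$$

The pair $j=(1,\text{switch})$ has variance $\rho^2s+1-\rho^2\ge s$. Its covariance with each pair at state 2 is $\rho^2s$. Proposition 3.2 therefore gives

$$\kappa^n(j)\le\rho^2\kappa^n(i)<\kappa^n(i).$$

The policy stays and observes $\hat v^{n+1}=0$. By (2), the induction hypothesis holds at time $n+1$ with $s$ replaced by $s\sigma^2/(\sigma^2+s)$. $\square$

This prior has the power-exponential form suggested in equation (5) of Ryzhov et al. (2015). It is the kernel $\rho^{\|z-z'\|_2^2}$ on the points $0,e_1,e_2,e_3\in\mathbb R^3$.

The example also locates an error in the original argument. Part 2 of their Proposition 3.1 asserts that pairs used finitely often remain correlated in the limit. Here all their correlation comes through the observed pair, and $\Sigma^n$ converges to the diagonal matrix $R$.

### 5.2 Diverging estimates

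The original argument also takes limits of KG factors without showing that $\bar V^n$ converges. Estimates computed from other estimates can diverge (Baird, 1995). The next example shows that such divergence can prevent exploration even when all correlations persist.

**Proposition 5.2.** *There is a three-state problem satisfying Assumptions 3.1–3.4 in which offline KG never visits one of the states.*

**Proof:** Let $\gamma=1/2$, $\sigma=10$ and $S^0=1$. At each of the states 1 and 2, action $x_0$ leads to the other of these states, while actions $x_1,x_2$ lead to state 3. State 3 has one ordinary action, which earns $r\ge0$ and leads to state 1. All other rewards are zero.

*The prior.* Order the pairs as $(1,x_0),(2,x_0),(1,x_1),(1,x_2),(2,x_1),(2,x_2)$, followed by the pair at state 3. Define

$$L=\begin{pmatrix}13&-12\\-12&13\end{pmatrix},\quad
K=\begin{pmatrix}3&1&3&1&2\\1&3&1&3&2\end{pmatrix}^T,\quad
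H=\begin{pmatrix}I_2\\K\end{pmatrix},\quad
Q=I_5-\tfrac1{20}\mathbf 1\mathbf 1^T.$$

Let $R=\operatorname{diag}(0_{2\times2},Q^{-1})$, and take $\bar V^0=H(1,1)^T$ and $\Sigma^0=HL^{-1}H^T+R$. The largest prior variance is $202/25+16/15<10$, and

$$\Lambda=\begin{pmatrix}L+K^TQK&-K^TQ\\-QK&Q\end{pmatrix}.$$

The matrix $QK$ is obtained by subtracting $1/2$ from each entry of $K$, and $(K^TQK)_{12}=11$. Thus all off-diagonal entries of $\Lambda$ are negative. By Proposition 4.1, Assumptions 3.1 and 3.4 hold.

*The trajectory.* Consider the trajectory that always chooses $x_0$. Its beliefs do not depend on $r$. It suffices to show that, for large $r$, action $x_0$ has the strictly largest score at every step of this trajectory.

By (2), $\bar V^n=Hm^n$ and $\Sigma^n=HG^nH^T+R$, where $(m^n,G^n)$ follows the two-dimensional version of (2). In particular,

$$G^n=\left(L+\tfrac1{100}\operatorname{diag}(\lceil n/2\rceil,\lfloor n/2\rfloor)\right)^{-1}.$$

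Hence $G^n_{ii}>G^n_{12}>0$ for $i=1,2$, and $nG^n\to200I_2$.

Write $t_n=m^n_1+m^n_2$ and $d_n=m^n_1-m^n_2$. At states 1 and 2, the intercepts of $x_1,x_2$ are $t_n\pm d_n/2$. As long as $m^n$ is positive, one of these is the largest intercept, so

$$\hat v^{n+1}=\tfrac12\max\{3m^n_1+m^n_2,\ m^n_1+3m^n_2\}=\max_im^n_i+\tfrac12t_n.$$

By induction, both coordinates of $m^n$ are positive and increasing, and so are the observations. Moreover, with $i=S^n$,

$$t_{n+1}\ge t_n\left(1+\frac{G^n_{ii}}{2(100+G^n_{ii})}\right)=t_n\left(1+\frac{1+o(1)}n\right).$$

Thus $t_n\ge\sqrt n$ for large $n$.

Subtracting the two rows of the two-dimensional version of (5) gives, for $n\ge1$,

$$(2500+\lfloor n/2\rfloor)\,d_n=\sum_{k=1}^n(-1)^{k-1}\hat v^k-(\lceil n/2\rceil-\lfloor n/2\rfloor)\,m^n_1.$$

Since the observations increase, the alternating sum has absolute value at most $\hat v^{n+1}\le3t_n/2$. Consequently $|d_n|\le5t_n/n$.

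*The scores.* Let $\psi(u)=\mathbb E(Z-u)^+$. Applying (4) to the actions $x_1,x_2$ at the next state gives

$$\kappa^n(S^n,x_0)\ge\mathbb E(\delta_nZ-|d_n|)^+>0,\qquad
\delta_n=\frac{G^n_{ii}-G^n_{12}}{\sqrt{100+G^n_{ii}}}\sim\frac{20}n.$$

For large $n$, this score is therefore at least $(10/n)\,\psi(t_n/2)$.

State 3 has only its ordinary action and retirement, so (4) is an equality there. The ordinary action has intercept $r+t_n$. Its slope has absolute value at most 1, because all variances are below 10. Hence

$$\kappa^n(S^n,x_k)\le\psi(r+t_n),\qquad k=1,2.$$

With $\phi$ the standard normal density, $e^{u^2/2}\psi(u)=\int_0^\infty z\phi(z)e^{-uz}\,dz$ decreases in $u$. So there is an $n_0$, independent of $r$, such that for all $n\ge n_0$,

$$\psi(r+t_n)\le\psi(t_n)\le e^{-3t_n^2/8}\psi(t_n/2)<\frac{10}n\,\psi(t_n/2)\le\kappa^n(S^n,x_0).$$

Finally, choose $r$ so large that $\psi(r)<\min_{n<n_0}\kappa^n(S^n,x_0)$. Then $x_0$ wins at every step, and state 3 is never visited. $\square$

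## 6 Conclusion

Nonzero prior correlations do not guarantee that offline KG explores the state space. Observations can remove those correlations, and diverging estimates can make the remaining uncertainty appear worthless. When both effects are excluded, exploration follows from one matrix identity and two bounds on the KG factor.

For finite communicating problems with retirement, this proves exploration for almost every prior with strictly diagonally dominant precision, and for almost every prior when observations are truncated. The prior in Section 5.2 has special structure, and we have not determined whether the untruncated algorithm explores for almost every prior.
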